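# Consensus under Persistent Excitation: the Osgood Condition and the Threshold 1 − 2/N

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when persistent excitation of all links forces consensus in a first-order cooperative system of $N$ agents whose influence function $\phi\ge0$ may vanish or be singular. We assume that the force $r\phi(r)$ is continuous and zero at the origin. In dimension two or more, we also assume a one-sided doubling condition on $\phi$, which cannot be dropped. Consensus is then guaranteed if and only if $\phi$ is positive at all nonzero distances up to the allowed initial diameter, and either $\int_0 dr/(r\phi(r))$ diverges or the guaranteed fraction of service of the links is at least $1-2/N$. For link-dependent service levels, a linear program gives the threshold, and we leave the critical case open. Strictly above the threshold, and for forces with two-sided power bounds, we also estimate the speed of convergence.

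## I. INTRODUCTION

Whether a group of interacting agents ends up in a common state, that is, reaches *consensus*, is a basic question in opinion dynamics and distributed control. When links are unreliable, the answer depends both on how much the agents communicate and on how strongly they react. We determine the trade-off between the two for the system

$$\dot x_i(t)=\frac{\lambda_i(t)}{N}\sum_{j\ne i}M_{ij}(t)\,F\big(x_j(t)-x_i(t)\big),\qquad i=1,\dots,N, \tag{1}$$

where $x_i\in\mathbb R^d$, $F(z)=\phi(|z|)z$ for $z\neq0$, and $F(0)=0$. Here $\phi$ is the *influence function*, and $f(r):=r\phi(r)$ is the force at distance $r$. The *gains* $\lambda_i$ are measurable, with $0<\lambda_-\le\lambda_i\le\lambda_+$ for some constants $\lambda_\pm$. The *weights* $M_{ij}:[0,\infty)\to[0,1]$ are measurable and describe how much agent $i$ listens to agent $j$. No symmetry is assumed. We write $\mathcal D(t):=\max_{i,j}|x_i(t)-x_j(t)|$.

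**Definition 1 (Persistent excitation).** Let $0<\mu\le T$. The weights are persistently exciting if

$$\int_t^{t+T}M_{ij}(s)\,ds\ge\mu\qquad\text{for all }t\ge0,\ i\ne j. \tag{PE}$$

Ancona, Bentaibi and Rossi [1] proved that (PE) implies consensus if $\phi$ is Lipschitz and has a positive minimum on $[0,\mathcal D(0)]$. Related results for switching graphs are due to Moreau [2] in the linear case, and to Lin, Francis and Maggiore [3] for locally Lipschitz fields. Later work gave explicit rates [4], weaker conditions on the weights [5], and results for decaying excitation and delays [6]. In the setting of (1), all these convergence theorems concern influence functions that are bounded near the origin.

Unbounded functions such as $\phi(r)=r^{-\beta}$, $0<\beta<1$, are the standard way to obtain consensus in finite time. This is known to work on graphs that are suitably connected at all times, or on suitable time intervals [7], [8], [9]. It is also known that connectivity in a joint sense may be insufficient without Lipschitz continuity: see the three-agent example in [3] and the discussion in [8]. These results do not say which influence functions are safe under (PE), or how much service the others require.

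We answer both questions under the following hypotheses.

**(H1)** The function $\phi:(0,\infty)\to[0,\infty)$ is continuous, and $f(r)\to0$ as $r\to0$.

**(H2)** Either $d=1$, or $\displaystyle\limsup_{r\to0}\frac{\max_{[r,2r]}\phi}{1+\phi(r)}<\infty$.

Hypothesis (H1) only says that the interaction is attractive and $F$ is continuous. Hypothesis (H2) holds whenever $\phi$ is bounded or monotone near the origin. Solutions are meant in the Carathéodory sense, and we do not assume uniqueness.

Given $R>0$, we say that *consensus is guaranteed* if $\mathcal D(t)\to0$ for all gains, all weights satisfying the excitation condition, and all solutions with $\mathcal D(0)\le R$.

**Theorem 1.** *Let $N\ge2$, $d\geq1$, $R>0$ and $0<\mu\le T$. Assume (H1) and (H2). Then consensus is guaranteed under (PE) if and only if $\phi>0$ on $(0,R]$ and at least one of the following holds:*

$$\int_0^R\frac{dr}{r\phi(r)}=\infty, \tag{O}$$

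$$\frac\mu T\ge1-\frac2N. \tag{S}$$

*Otherwise, there are $T$-periodic weights with values in $\{0,1\}$ satisfying (PE), and a $T$-periodic solution with $\lambda_i\equiv1$ and constant diameter in $(0,R]$.*

The theorem contains the result of [1] and replaces its assumptions on $\phi$ by a necessary and sufficient condition. Condition (O) is Osgood's condition. It fails exactly when two isolated agents that listen to each other meet in finite time, and it also governs finite-time collapse in aggregation equations [10]. Thus the attractions that are fastest without failures are precisely those for which (PE) can be insufficient. They need a level of service that tends to one as the group grows.

The sufficiency proof starts from a limit trajectory, an idea that we take from Bentaibi, Caravenna, Gauthier and Rossi [5]. They use Grönwall's lemma to show that no agent can join the extremal ones. For singular $\phi$ this may be false, and we use instead an order statistic under (O) and a count of inactive links under (S). The necessity proof uses a relay of the kind found in [3], arranged to serve every link for as long as possible.

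Section II presents some models and the general properties of (1). Section III proves Theorem 1. Section IV treats general networks and the speed of convergence. Section V gives two examples, and Section VI lists open questions.

## II. MODELS OF OPINION FORMATION

Under the assumptions of [1], $\phi$ is bounded near zero, so (H1), (H2) and (O) hold. The two scalings considered there are $\lambda_i=1$ and the normalization $\lambda_i=N/\sum_j\phi(|x_j-x_i|)$ of [11]. Both are admissible gains, by Lemma 1 below.

Theorem 1 also settles the following cases.

- If $\phi(r)=r^\gamma$ with $\gamma>0$, or $\phi(r)=\log^\beta(e+1/r)$ with $0<\beta\le1$, consensus is guaranteed for all $N,T,\mu$.
- If $\phi(r)=r^{-\beta}$ with $0<\beta<1$, or $\phi(r)=\log^\beta(e+1/r)$ with $\beta>1$, it is guaranteed exactly when $\mu/T\ge1-2/N$.

### A. General properties

We use the following standard fact several times.

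**(L)** Two locally absolutely continuous functions have the same derivative almost everywhere on the set where they coincide.

**Lemma 1.** *Under (H1), every initial datum admits a solution on $[0,\infty)$. Along any solution, the set $P(t):=\operatorname{conv}\{x_1(t),\dots,x_N(t)\}$ is non-increasing, and hence so is $\mathcal D(t)$.*

*Proof.* Local solutions exist because $F$ is continuous. Fix $u\in\mathbb R^d$ and set $y_-:=\min_i u\cdot x_i$. By (L), at almost every time $\dot y_-=u\cdot\dot x_i$ for an index $i$ attaining the minimum. Every term of $u\cdot\dot x_i$ is then nonnegative, so $y_-$ is non-decreasing. Since $u$ is arbitrary, $P(t)$ is non-increasing. Solutions are therefore bounded, hence global. ∎

For later use, we allow each link its own service level $\mu_{ij}\in[0,T]$:

$$\int_t^{t+T}M_{ij}(s)\,ds\ge\mu_{ij}\qquad\text{for all }t\ge0,\ i\ne j. \tag{PE$'$}$$

Let $G$ be the directed graph with an arrow $i\to j$ whenever $\mu_{ij}>0$. A node is *globally reachable* if a directed path leads to it from every other node. Under (PE), the graph $G$ is complete.

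A link $(i,j)$ *leaves* a set $A$ if $i\in A$ and $j\notin A$. A *split* is a pair $S=(A,B)$ of disjoint nonempty sets of agents. It *cuts* the links that leave $A$ or leave $B$. The number of these links is

$$|A|(N-|A|)+|B|(N-|B|)\ge2(N-1). \tag{2}$$

### B. Limit trajectories

In this subsection we assume (H1), (PE$'$) and $\phi>0$ on $(0,R]$. We consider a solution with $\mathcal D(0)\le R$ that does not reach consensus.

**Lemma 2.** *There exist a polytope $P$ with $0<\operatorname{diam}P\le R$, weights $m_{ij}$ satisfying (PE$'$), measurable coefficients $a_{ij}$ with $\lambda_-m_{ij}/N\le a_{ij}\le\lambda_+/N$, and a Lipschitz solution on $[0,\infty)$ of*

$$\dot z_i=\sum_{j\ne i}a_{ij}(t)F(z_j-z_i) \tag{3}$$

*such that $\operatorname{conv}\{z_1(t),\dots,z_N(t)\}=P$ for all $t\ge0$.*

*Proof.* By Lemma 1, the translates $x(n+\cdot)$, $n\in\mathbb N$, are uniformly bounded and uniformly Lipschitz. Along a subsequence, they converge locally uniformly to some $z$. Along a further subsequence, the translates of $M_{ij}$ and of $\lambda_iM_{ij}/N$ converge weakly-$*$ in $L^\infty(0,\infty)$ to some $m_{ij}$ and $a_{ij}$. The pointwise bounds and (PE$'$) pass to the limit. So does the integral form of (1), because $F$ is continuous.

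The nested compact sets $P(t)$ converge in the Hausdorff distance to their intersection $P$. Hence the convex hull of the $z_i(t)$ is $P$ for every $t$. Finally, $\operatorname{diam}P=\lim_{t\to\infty}\mathcal D(t)>0$. ∎

Fix two distinct vertices $v,w$ of $P$. The sets

$$A_v(t):=\{i:z_i(t)=v\},\qquad A_w(t):=\{i:z_i(t)=w\}$$

form a split at every time. Since $v$ is a vertex of a polytope, there are a unit vector $u$ and $c\in(0,1]$ such that the *heights* $h_i:=u\cdot(z_i-v)$ satisfy

$$c\,|z_i-v|\le h_i\le|z_i-v|. \tag{4}$$

If $d=1$, we can take $c=1$. The $j$-th term of

$$\dot h_i=\sum_{j\ne i}a_{ij}\,u\cdot F(z_j-z_i) \tag{5}$$

is negative only if $h_j<h_i$. It is positive if $h_j>h_i$ and $m_{ij}>0$. Everything that we prove about $v$ also holds for $w$.

**Lemma 3.** *(i) For almost every $t$, we have $m_{ij}(t)=0$ for all links cut by $(A_v(t),A_w(t))$.*

*(ii) If $G$ has a globally reachable node, then $A_v(t)$ and $A_w(t)$ are not both eventually constant.*

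*Proof.* By (L), $\dot h_i=0$ almost everywhere on $\{h_i=0\}$. On this set all terms in (5) are nonnegative, so they all vanish. By (4), $h_j>0$ for $j\notin A_v(t)$, and thus $m_{ij}=0$ for these $j$. This proves (i).

Suppose that $A_v(t)=A$ for all large $t$. By (i) and (PE$'$), no arrow of $G$ leaves $A$. Hence $A$ contains every globally reachable node. Two disjoint sets cannot both have this property, which proves (ii). ∎

## III. PROOF OF THEOREM 1

For sufficiency, we argue by contradiction and use the limit trajectory of Section II-B. Under either (O) or (S), we show that $A_v(t)$ is eventually constant. The same then holds for $A_w(t)$, contradicting Lemma 3(ii).

### A. Sufficiency of (O)

Let $k:=\min_{t\ge0}|A_v(t)|$, attained at some time $t_0$. Then $1\le k\le N-1$. Let $g(t)$ be the $(k+1)$-th smallest height, counted with multiplicity. The function $g$ is Lipschitz, and $g(t_0)>0$.

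Whenever $g(t)>0$, at most $k$ agents have height below $g(t)$, while at least $k$ are at $v$. So every agent with height below $g(t)$ is at $v$. By (L) and (5), for almost every such $t$ there is an index $i$ with $h_i=g$ and

$$\dot g=\dot h_i\ge-\lambda_+\,\phi(|z_i-v|)\,g. \tag{6}$$

**Claim.** There is a continuous function $\omega>0$ on $(0,R]$, with $\int_0^R dr/\omega(r)=\infty$, such that $\dot g\ge-\omega(g)$ almost everywhere on $\{g>0\}$.

If $d=1$, then $|z_i-v|=g$, and we take $\omega=\lambda_+f$.

Let $d\ge2$. By (H2) and continuity, there is $K\geq1$ such that

$$1+\phi(s)\le K(1+\phi(r))\qquad\text{for }0<r\le s\le\min(2r,R). \tag{7}$$

By (4), we have $g\le|z_i-v|\le\min(g/c,R)$. Applying (7) at most $\lceil\log_2(1/c)\rceil$ times gives $\phi(|z_i-v|)\le K'(1+\phi(g))$ for a constant $K'$. We take $\omega(r)=\lambda_+K'r(1+\phi(r))$.

It remains to check that the integral diverges. If $\phi\ge1$ near zero, this follows from (O). Otherwise, there are $r_n\to0$ with $\phi(r_n)<1$, and (7) gives $1+\phi\le2K$ on $[r_n,2r_n]$. Infinitely many of these intervals are pairwise disjoint, and each contributes at least $(\log2)/(2K)$ to $\int_0^R dr/(r(1+\phi(r)))$. The claim is proved.

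As long as $g$ stays positive after $t_0$, the claim yields

$$\int_{g(t)}^{g(t_0)}\frac{dr}{\omega(r)}\le t-t_0.$$

Thus $g(t)>0$ for all $t\ge t_0$. For each $i$, the sets $\{h_i=0\}$ and $\{h_i<g\}$ therefore coincide in $[t_0,\infty)$. The first is closed and the second is open, so they are either empty or the whole half-line. Hence $A_v(t)$ is constant for $t\geq t_0$, as required.

### B. Sufficiency of (S)

By Lemma 3(i) and (2), almost everywhere we have

$$\sum_{i\ne j}m_{ij}(t)\le N(N-1)-2(N-1)=(N-1)(N-2). \tag{8}$$

On the other hand, (PE) and (S) give

$$\int_t^{t+T}\sum_{i\ne j}m_{ij}(s)\,ds\ge N(N-1)\mu\ge(N-1)(N-2)T.$$

If the inequality in (S) is strict, this is already a contradiction. In any case, (8) must be an equality almost everywhere. Consequently, for almost every $t$,

$$m_{ij}(t)=1\quad\text{for every link not cut by }(A_v(t),A_w(t)). \tag{9}$$

Let $0<\varepsilon<c|w-v|/2$, and consider an agent with $0<h_i<\varepsilon$. By (4), it lies within $\varepsilon/c$ of $v$ and belongs to neither $A_v(t)$ nor $A_w(t)$. By (9), it listens with weight one to an agent located at $w$. Every agent of smaller height is within $2\varepsilon/c$ of it. Thus (5) gives

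$$\dot h_i\ge\frac{\lambda_-}{N}\min_{|z-v|\le\varepsilon/c}u\cdot F(w-z)-\lambda_+\max_{0<r\le2\varepsilon/c}f(r)$$

almost everywhere on $\{0<h_i<\varepsilon\}$.

By (H1), the right-hand side tends to $\frac{\lambda_-}{N}\,u\cdot F(w-v)>0$ as $\varepsilon\to0$. For small $\varepsilon$, the height $h_i$ is therefore increasing while it lies in $(0,\varepsilon)$. A positive height can never return to zero, so $A_v(t)$ is non-increasing. Being finite, it is eventually constant, as required. This part of the proof does not use (H2).

### C. Necessity

We set $\lambda_i\equiv1$ and place all agents on a line, identified with $\mathbb R$.

If $\phi(\delta)=0$ for some $\delta\in(0,R]$, put one agent at $\delta$ and the others at $0$. With all weights equal to one, this is a stationary solution.

Now assume that $\phi>0$ on $(0,R]$ and that both (O) and (S) fail. In particular, $N\ge3$. For $\delta\in(0,R]$, define

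$$\tau=\tau(\delta):=N\int_0^\delta\frac{dr}{f(r)}. \tag{10}$$

This is finite and tends to zero with $\delta$. If $M_{ij}=1$ is the only nonzero weight, then $x_j$ is at rest and $r=|x_i-x_j|$ solves $\dot r=-f(r)/N$. Starting from distance at most $\delta$, agent $i$ thus reaches agent $j$ within time $\tau$ and stays there.

Since (S) fails, we can choose $\delta$ so small that

$$(N-2)\Big(\frac TN-2\tau\Big)\ge\mu. \tag{11}$$

Divide $[0,T]$ into $N$ blocks of length $T/N$, and read indices modulo $N$. Block $k$ starts with $x_k=\delta$ and all other agents at $0$. It has three phases, and weights that are not mentioned are zero.

1. For time $T/N-2\tau$, set $M_{ij}=1$ for all $i,j\ne k$. These links join agents at the same point, so nobody moves.
2. For time $\tau$, set $M_{k+1,k}=1$. Agent $k+1$ moves to $\delta$.
3. For time $\tau$, set $M_{k,k+2}=1$. Agent $k$ moves to $0$.

The final configuration is the initial one of block $k+1$. The weights and the solution therefore extend $T$-periodically, and $\mathcal D(t)\equiv\delta$.

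Each link $(i,j)$ is active during the first phase of the $N-2$ blocks with $k\ne i,j$. By (11) and periodicity, (PE) holds. This completes the proof of Theorem 1. ∎

**Remark 1.** The failure is not caused by non-uniqueness. In the last construction, the solution is unique in the first phase by Lemma 1, applied to the agents at $0$. It is unique in the other phases because $\dot r=-f(r)/N$ has unique forward solutions.

If $d=1$ and $f$ is non-decreasing, the failure even occurs on an open set of initial data. Indeed, let $x,\tilde x$ be two solutions with the same weights and gains. At an index maximizing $x_i-\tilde x_i$, we have $x_j-x_i\le\tilde x_j-\tilde x_i$ for all $j$, so $\dot x_i\le\dot{\tilde x}_i$. By (L) and symmetry, $\max_i|x_i-\tilde x_i|$ is non-increasing. Thus no solution for which this distance from the periodic one is initially below $\delta/2$ reaches consensus.

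## IV. GENERAL NETWORKS AND RATE OF CONVERGENCE

In this section, $N\ge3$ and the weights satisfy (PE$'$). We define

$$T^*:=\min\Big\{\sum_St_S\ :\ t_S\ge0,\ \sum_{S\text{ not cutting }(i,j)}t_S\ge\mu_{ij}\ \text{ for all }i\ne j\Big\}, \tag{12}$$

where $S$ ranges over all splits. This is the least time in which the required service can be delivered while the links cut by some split are always switched off.

The program is feasible, since the split $S_k:=(\{k\},\{k\}^c)$ does not cut $(i,j)$ when $k\ne i,j$.

For example, suppose that $\mu_{ij}\in\{0,\mu\}$ and that $G$ contains a directed cycle through all the agents. Then

$$T^*=\frac{N\mu}{N-2}. \tag{13}$$

Indeed, every split cuts at least two of the $N$ arrows of the cycle. Summing their constraints gives $N\mu\le(N-2)\sum_St_S$. Equality is attained by $t_{S_k}=\mu/(N-2)$ for $k=1,\dots,N$. In particular, under (PE) the inequality $T\le T^*$ is exactly (S).

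**Lemma 4.** *Let $S(\cdot)$ be a measurable family of splits on an interval $I\subset[0,\infty)$ of length $T$. Then*

$$\int_I\ \sum_{(i,j)\text{ cut by }S(t)}M_{ij}(t)\,dt\ge T^*-T.$$

*Proof.* Let $t_S$ be the measure of $\{t\in I:S(t)=S\}$. Let $\nu_{ij}$ be the integral of $M_{ij}$ over the times at which $(i,j)$ is cut. Since $M_{ij}\le1$,

$$\mu_{ij}\le\nu_{ij}+\sum_{S\text{ not cutting }(i,j)}t_S.$$

For each link, add $\nu_{ij}$ to the time of one split that does not cut it. The result is feasible for (12) and has total $T+\sum_{i\ne j}\nu_{ij}$. ∎

### A. The threshold for a general network

**Theorem 2.** *Let $N\ge3$. Assume (H1) and $\phi>0$ on $(0,R]$.*

*(a) If (O) and (H2) hold, consensus is guaranteed under (PE$'$) if and only if $G$ has a globally reachable node.*

*(b) If (O) fails, consensus is guaranteed under (PE$'$) when $T<T^*$, and is not guaranteed when $T>T^*$.*

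*Proof.* (a) The argument of Section III-A uses the excitation condition only through Lemma 3(ii), so it proves sufficiency. Conversely, if there is no globally reachable node, $G$ has two distinct strongly connected components that no arrow leaves. Set $M_{ij}=1$ on the arrows of $G$ and $M_{ij}=0$ otherwise. Start one component at $0$ and all other agents at a point at distance $R$. Neither component ever moves.

(b) Suppose that some solution does not reach consensus. Apply Lemma 4 to the limit weights $m_{ij}$ and the splits $(A_v(t),A_w(t))$. By Lemma 3(i), we obtain $T^*\le T$. This proves the first statement.

Now let $T>T^*$. We work in an interval $[0,\delta]$, with $\delta\le R$ and $\lambda_i\equiv1$. Given a split $S=(A,B)$, the intermediate value theorem provides $\xi\in(0,\delta)$ with

$$|A|\,f(\xi)=|B|\,f(\delta-\xi).$$

Let $x^S$ be the configuration with $A$ at $0$, $B$ at $\delta$, and all other agents at $\xi$. It is stationary when the links cut by $S$ have weight zero and all others have weight one.

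We claim that any $x^S$ can be steered to any $x^{S'}$ within time $(N+1)\tau$, with $\tau$ as in (10), while both endpoints remain occupied. Select one agent at each endpoint and call these two the *guards*. By listening to a guard, any third agent can reach any point of $[0,\delta]$ within time $\tau$. In particular, it can move to an endpoint and take over as guard.

Any prescribed ordered pair of guards can be installed by at most three such replacements. Two suffice unless the present guards must be exchanged, in which case a third agent first replaces one of them. We install guards that agree with $x^{S'}$, and then move the other $N-2$ agents to their places. This proves the claim.

There are fewer than $3^N$ splits. Choose $\delta$ such that $3^N(N+1)\tau\le T-T^*$, and let $(t_S)$ be optimal in (12). Visit the configurations $x^S$ in a fixed cyclic order. Rest at $x^S$ for time $t_S$, with all links not cut by $S$ active. One round takes time at most $T$, and we switch off all links for the remaining time. Repeating this schedule gives $T$-periodic weights satisfying (PE$'$) and a solution with $\mathcal D\equiv\delta$. ∎

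### B. Rate of convergence above the threshold

We now assume power bounds on the force.

**(H3)** We have $\phi>0$, and there are $0<p\le1\le q$ such that $s^qf(r)\le f(sr)\le s^pf(r)$ for all $r>0$ and $0<s\le1$.

**Theorem 3.** *Let $N\ge3$ and $\lambda_i\equiv1$. Assume (H1), (H3), (PE$'$) and $T<T^*$. There is a constant $C$, depending only on $N,p,q$ and $T^*/T$, such that every solution satisfies*

$$\frac12\int_{\mathcal D(t)}^{\mathcal D(0)}\frac{dr}{f(r)}\ \le\ t\ \le\ T+C\int_{\mathcal D(t)/2}^{\mathcal D(0)}\frac{dr}{f(r)}\qquad\text{whenever }\mathcal D(t)>0.$$

For instance, assume (PE) with $\mu/T>1-2/N$. If $\phi(r)=r^{-\beta}$ with $0<\beta<1$, consensus is reached by time $T+C\mathcal D(0)^\beta/\beta$. If $\phi\equiv1$, then $\mathcal D(t)\le2\mathcal D(0)e^{-(t-T)/C}$. This exponential rate depends only on $N$ and $\mu/T$, whereas the rate in [4], which holds for every positive service level, deteriorates as $T\to\infty$.

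*Proof.* By (H3), $f$ is increasing. Each agent has speed at most $f(\mathcal D)$, so $\dot{\mathcal D}\ge-2f(\mathcal D)$. This gives the lower bound.

For the upper bound, set

$$\kappa:=\frac{T^*}T-1,\qquad\eta:=\min\Big\{1,\frac\kappa{4N^3}\Big\},\qquad\sigma_0:=\frac14,\qquad\sigma_{l+1}^{\,p}:=\eta\Big(\frac{\sigma_l}2\Big)^q.$$

Note that $\sigma_{l+1}\le\sigma_l/2$.

**Step 1: choice of splits.** Let $I$ be a bounded time interval on which $\rho/2<\mathcal D\le\rho$. Let $u$ be a unit vector along a diameter of $P(\sup I)$. Set

$$y_i:=u\cdot x_i,\qquad y_-:=\min_iy_i,\qquad y_+:=\max_iy_i.$$

By Lemma 1, $y_+-y_-\ge\rho/2$ on $I$. Moreover, throughout $I$ all the $y_i$ stay in a fixed interval of length $\rho$.

At each time, at most $N-1$ of the numbers $y_i-y_-$ are positive. Hence one of the $N$ bands $[\sigma_{l+1}\rho,\sigma_l\rho)$, $0\le l<N$, contains none of them. Take the first such $l$, and let $A:=\{i:y_i-y_-<\sigma_{l+1}\rho\}$. Define $B$ in the same way from the numbers $y_+-y_i$. Since $\sigma_1\le1/8$, this gives a measurable family of splits on $I$.

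The total weight of the links leaving $A$ is at most $\sum_{i=1}^N\sum_{l=0}^{N-1}g_{il}$, where

$$g_{il}:=\mathbf 1_{\{y_i-y_-<\sigma_{l+1}\rho\}}\sum_{j:\ y_j-y_-\ge\sigma_l\rho}M_{ij}.$$

**Step 2: estimate of the cut weights.** Let $r=|x_j-x_i|>0$ and $\ell=|y_j-y_i|$, so that $\ell\le r\le\rho$. Then $|u\cdot F(x_j-x_i)|=f(r)\,\ell/r$. Using (H3) and $(\ell/r)^q\le\ell/r\le(\ell/r)^p$, we get

$$(\ell/\rho)^qf(\rho)\le|u\cdot F(x_j-x_i)|\le(\ell/\rho)^pf(\rho).$$

Suppose that $y_i-y_-<\sigma_{l+1}\rho$. The agents counted in $g_{il}$ lie at least $\sigma_l\rho/2$ above $y_i$, and no agent lies more than $\sigma_{l+1}\rho$ below it. Therefore

$$\dot y_i\ge f(\rho)\Big[\Big(\frac{\sigma_l}2\Big)^q\frac{g_{il}}N-\sigma_{l+1}^{\,p}\Big]=f(\rho)\Big(\frac{\sigma_l}2\Big)^q\Big[\frac{g_{il}}N-\eta\Big]. \tag{14}$$

Let $Y:=\min\{y_i,\ y_-+\sigma_{l+1}\rho\}$. Almost everywhere, either $\dot Y=\dot y_i$ and (14) applies, or $\dot Y=\dot y_-\ge0$ and $g_{il}=0$. So $\dot Y$ is bounded below by the right-hand side of (14) almost everywhere on $I$.

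Since $y_-\le Y\le y_i$, the increment of $Y$ over $I$ is at most $\rho$. Integrating, we find

$$\int_Ig_{il}\le N\eta|I|+N\Big(\frac2{\sigma_N}\Big)^q\frac\rho{f(\rho)}.$$

We sum over $i,l$ and add the same estimate for $B$. With $C_1:=2N^3(2/\sigma_N)^q$, this gives

$$\int_I\ \sum_{(i,j)\text{ cut}}M_{ij}\le\frac\kappa2|I|+C_1\frac\rho{f(\rho)}. \tag{15}$$

**Step 3: summation.** Let $n:=\lfloor t/T\rfloor$ and $\rho_k:=2^{-k}\mathcal D(0)$. Partition $[0,nT]$ into the intervals on which $\rho_k/2<\mathcal D\le\rho_k$. Only indices $k\geq0$ with $\rho_k\ge\mathcal D(t)$ occur. Use the splits of Step 1 on each of these intervals. Applying Lemma 4 on the $n$ windows of length $T$, and then (15), gives

$$\kappa nT\le\frac\kappa2nT+C_1\sum_{\rho_k\ge\mathcal D(t)}\frac{\rho_k}{f(\rho_k)}.$$

Since $f$ is increasing, $\rho_k/f(\rho_k)\le2\int_{\rho_k/2}^{\rho_k}dr/f(r)$. As $t\le T+nT$, the upper bound follows with $C=4C_1/\kappa$. ∎

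## V. EXAMPLES

### A. Both outcomes occur at $T=T^*$

Let $N=3$, $\mu=T/3$ and $\phi(r)=r^{-1/2}$. For the complete graph, $T=T^*$ and consensus is guaranteed by Theorem 1.

Now require service $\mu$ only from the links $(3,1)$, $(1,2)$ and $(2,3)$. By (13), we still have $T=T^*$. Take $\lambda_i\equiv1$ and activate these links one at a time, in this order, for time $T/3$ each. If $\tau(\delta)\le T/3$, the solution runs through

$$(0,\delta,\delta)\to(0,\delta,0)\to(\delta,\delta,0)\to(\delta,0,0),$$

and then through the mirror image of this sequence. It never reaches consensus. This is essentially the example of [3].

### B. Hypothesis (H2) cannot be dropped in the plane

On the line, (O) suffices however much $\phi$ oscillates. In the plane, two agents can help each other across the distances at which $\phi$ is small.

**Proposition 1.** *Let $d=2$, $N=5$ and $R=1$. There is a positive $\phi$ satisfying (H1) and (O) for which, for some $T\geq\mu>0$, consensus is not guaranteed under (PE).*

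*Proof.* Let $\rho_n:=4^{-n}$ for $n\ge1$, and let $(\alpha_n)$ be a strictly decreasing sequence in $[\pi/13,\pi/12]$. Set

$$\rho_n':=\rho_n\frac{\cos\alpha_n}{\cos\alpha_{n+1}}\in(0.9\rho_n,\rho_n),\qquad J_n:=(\rho_n',\rho_n).$$

Choose a continuous $\phi$ with $0<\phi(r)\le r^{-1/2}$ that equals $r^{-1/2}$ outside $\bigcup_nJ_n$ and satisfies $\int_{J_n}dr/f\ge1$ for all $n$. Then (H1) and (O) hold. We take $\lambda_i\equiv1$ and never activate a link whose length lies in $\bigcup_nJ_n$.

Consider an equilateral triangle of side one, with three agents at a vertex $v'$ and one agent at each of the other vertices $v,v''$. We show that any two of the three agents can travel to $v$ in a fixed finite time, while the remaining agents stay at rest. We use polar coordinates centered at $v$, with angles measured from the bisector.

The rays of angle $\pm\alpha_1$ meet the side $[v',v'']$ at distance $\frac{\sqrt3}2\tan\alpha_1<\frac14$ from its midpoint. Each traveller first listens to the agent at $v''$ until it reaches its own ray. It then listens to the agent at $v$ until it reaches $(\rho_1,\pm\alpha_1)$. All links used so far have length at least $\rho_1$.

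From $(\rho_n,\pm\alpha_n)$, the travellers perform two moves.

1. They listen only to each other, with weight one. They move symmetrically along the segment joining them until they reach $(\rho_n',\pm\alpha_{n+1})$. Their distance decreases from $2\rho_n\sin\alpha_n$ to $2\rho_n'\sin\alpha_{n+1}$, so it stays in $[0.4\rho_n,0.6\rho_n]$.
2. They listen only to the agent at $v$, until they reach $(\rho_{n+1},\pm\alpha_{n+1})$.

In both moves, the active links have length in $[\rho_{n+1},\rho_n']$, where $f(r)=\sqrt r$. The two moves together take time at most $15\sqrt{\rho_n}$. These times are summable, so the travellers reach $v$ in finite time.

Any two agents $i,j$ can be brought to the same vertex by at most two such trips. The first, if needed, ends at the vertex of $i$. The second, if needed, takes $i$ to the vertex of $j$. We then set $M_{ij}=M_{ji}=1$ for one unit of time, which moves nobody.

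We go through the ten pairs repeatedly. Each round lasts at most a fixed time $L$, so (PE) holds with $\mu=1$ and $T=2L$. All three vertices are occupied at all times, so $\mathcal D\equiv1$. ∎

## VI. CONCLUSIONS AND FUTURE DIRECTIONS

Under (H1) and (H2), we have characterized the influence functions, group sizes and excitation parameters for which (PE) guarantees consensus. For positive $\phi$, any level of service suffices under the Osgood condition. Without that condition, consensus is guaranteed exactly when $\mu/T\ge1-2/N$.

Three questions remain open. The first is to decide the case $T=T^*$ for a general network, where Section V-A shows that both outcomes occur. The second is to find the worst-case speed at the threshold, which Theorem 3 does not cover. The third is to find the condition that replaces (O) when $d\ge2$ and (H2) fails.
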